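\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\id}{\mathbf 1}
\newcommand{\ones}{\mathbf e}
\newcommand{\ty}{\widetilde y}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Global dynamics of truncation maps]
{Global convergence of the effective gradient flow and classification of limiting truncations in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
T. Chen introduced an effective gradient flow for the cumulative biases and weights of a deep ReLU network, and showed that it collapses clusters of training data which are almost entirely truncated from the start. We restore a second moment term missing from the effective equations, and determine their long time behavior for arbitrary initial data. If a cluster in $\R^Q$, seen from its label, lies in a circular cone of half-angle less than $\arcsin(1/\sqrt Q)$, then every orbit converges exponentially. The limiting truncation map acts on the cluster as an orthogonal projection commuting with its second moment matrix. The angle is optimal. We obtain the exact list of limiting losses and the sharp loss threshold for convergence to zero loss. For tight clusters, we find the critical truncated fraction that triggers collapse in finite time. We also prove convergence results for the full network in which cluster separation is either deduced or allowed to fail.
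\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the geometric description of supervised learning developed by Chen and Mu\~noz Ewald \cite{CE1,CE2}, in which each hidden layer of a ReLU network becomes a self-map of input space. Chen \cite{Ch} studied how these maps move during training. Our goal is to find where they end up when no condition is imposed on the initialization.

We work in the model of \cite{Ch}. There are $L$ hidden layers of width $Q\geq2$ and $L$ classes of training inputs $x_{j,i}\in\R^Q$, $i=1,\dots,N_j$; in \cite{Ch}, $L=Q$. The cumulative weights are aligned with the activation $\sigma(x)=\max\{x,0\}$. Layer $\ell$ is then described by a bias $\beta^{(\ell)}\in\R^Q$ and a matrix $R_\ell\in O(Q)$, through the \emph{truncation map}
\begin{equation}\label{eq-tau}
 \tau^{(\ell)}(x)=R_\ell^T\sigma\big(R_\ell(x+\beta^{(\ell)})\big)-\beta^{(\ell)} .
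\end{equation}
The labels, pulled back to input space, are fixed vectors $\ty_j$. The parameters follow the gradient flow of the Euclidean loss
\begin{equation}\label{eq-loss}
 \cC=\sum_{j=1}^L\cC_j,\qquad
 \cC_j=\frac1{2N_j}\sum_{i=1}^{N_j}
 \big|\tau^{(L)}\circ\dots\circ\tau^{(1)}(x_{j,i})-\ty_j\big|^2 .
\end{equation}
When each layer acts only on its own cluster, the flow splits into $L$ independent systems, called the \emph{effective equations}.

The convergence theorem for these equations, \cite[Theorem 4.2]{Ch}, is perturbative. It assumes that every neuron truncates more than nine tenths of the cluster, that the partially truncated points have a small first moment, and that the initial rotation is already close to a suitable one. These conditions are required on a parameter region containing the whole orbit. The conclusion is that the cluster collapses in finite time.

\subsection{Summary of main results}

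Fix one cluster, drop its index, and put
\[
 z_i=x_i-\ty,\qquad \Sigma=\frac1N\sum_{i=1}^N z_iz_i^T .
\]
Let $\lambda_1\leq\dots\leq\lambda_Q$ be the eigenvalues of $\Sigma$. We call the cluster \emph{narrow} if all $z_i$ make an angle less than $\arcsin(1/\sqrt Q)$ with a common axis. This is the half-angle of the circular cone inscribed in an orthant. For example, a cluster in a ball with center $\bar x$ and radius less than $|\bar x-\ty|/\sqrt Q$ is narrow.

In Theorem \ref{thm-eff}, we show that the generator of the rotation contains a second moment term which is absent from \cite[Theorem 3.2]{Ch}. This term turns the negative sector of the activation toward the cluster, and it makes a global theory possible. We then prove the following.

\begin{itemize}
\item \emph{Arbitrary initial data} (Theorem \ref{thm-main}, the main result). For a narrow cluster, every orbit converges exponentially. In the limit, no neuron cuts through the cluster, and
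\[
 \tau(x_i)=\ty+P(x_i-\ty),\qquad P=P^T=P^2,\qquad [P,\Sigma]=0 .
\]
The set of limiting losses is exactly
\begin{equation}\label{eq-E}
 \cE=\Big\{\frac12\sum_{k\in I}\lambda_k\;:\;I\subset\{1,\dots,Q-1\}\Big\}
 \cup\Big\{\frac12\tr\Sigma\Big\}.
\end{equation}
The theorem fails for every larger angle.

\item \emph{Zero loss} (Corollary \ref{cor-zero} and Theorem \ref{thm-rate}). For a narrow cluster, the loss tends to zero once it is below half the least positive eigenvalue of $\Sigma$, and this threshold is sharp. We also give an explicit decay rate, valid whenever each neuron truncates at least one point.

\item \emph{Finite time} (Theorems \ref{thm-finite} and \ref{thm-critical}). We extend the collapse theorem of \cite{Ch} to arbitrary positive truncated fractions. For a tight cluster at distance $\Delta$ from $-\beta$, we identify the critical fraction as $\Delta^2/(2+\Delta^2)$. Above it, a neuron captures the entire cluster. Below it, the neuron releases the entire cluster.

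\item \emph{The full network} (Theorems \ref{thm-persist} and \ref{thm-deep}). For tight clusters, we deduce cluster separation at all times from explicit conditions on the data and the initialization. We also prove exponential decay of the loss in a regime where layers do deform the clusters of later layers.
\end{itemize}

The first three items are statements about the effective equations. Since Theorem \ref{thm-main} allows any initial data, it covers every orbit of the full network with narrow clusters that is cluster separated from some time on. We do not classify the remaining orbits of the full network, and we retain the aligned weights and the Euclidean loss throughout.

Some ingredients have a history in other subjects. For $\beta=-\ty$, the loss of one cluster is, up to a reflection, the functional used by Oja and Plumbley \cite{OP} for nonnegative independent component analysis. Their convergence analysis concerns whitened mixtures of independent, well grounded sources. Rotating vectors into an orthant is also the problem of completely positive factorization, see \cite{LY,ZL}, where the inscribed cone is a known sufficient condition for the \emph{existence} of a rotation \cite{SX}. Commutator flows with spectral limits are classical \cite{Br}. The passage from a gradient inequality to convergence is due to {\L}ojasiewicz and Polyak \cite{Lo,Po}. Its general nonsmooth form \cite{BP} does not identify the limit or give an exponential rate.

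Dynamical results on neural collapse \cite{PHD} in other models include \cite{JSWM} for wide networks with weight decay, and \cite{MZV} for shallow networks with orthogonally separable data and small initialization. For training of the biases alone, see \cite{CM}.

\section{The model and its orbits}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The group $O(Q)$ carries the Frobenius metric, and $\pi_-(X)=\frac12(X-X^T)$. Inequalities and maxima of vectors are componentwise. We put $u_\pm=\sigma(\pm u)$ and $\ones=(1,\dots,1)^T$.

\subsection{Separation}

Let $\theta=(\beta^{(\ell)},R_\ell)_{\ell=1}^L$ and $x_{j,i}^{[\ell]}=\tau^{(\ell)}\circ\dots\circ\tau^{(1)}(x_{j,i})$, with $x_{j,i}^{[0]}=x_{j,i}$.

\begin{definition}
The parameter $\theta$ is \emph{one-sidedly separated} if
\[
 R_\ell(x^{[j]}_{j,i}+\beta^{(\ell)})>0\qquad\text{for all }\ell>j\text{ and all }i .
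\]
It is \emph{cluster separated} if, in addition, $R_\ell(x_{j,i}+\beta^{(\ell)})>0$ for all $\ell<j$ and all $i$.
\end{definition}

Both conditions are open. The second is the strict form of the condition used in \cite{Ch}. The first places no restriction on what happens to cluster $j$ before it reaches layer $j$.

\subsection{Orbits}

The gradient of $\cC$ is discontinuous, so we must specify a notion of solution. A matrix $H=\diag(h_1,\dots,h_Q)$ is \emph{admissible} for $\xi\in\R^Q$ if $h_r\in[0,1]$, with $h_r=1$ when $\xi_r>0$ and $h_r=0$ when $\xi_r<0$. We write $H^\perp=\id-H$.

Let $D(\theta)$ be the convex hull of all gradients of $\cC$ obtained from the chain rule when each derivative of $\sigma$ is replaced by an admissible matrix. An \emph{orbit} is a locally absolutely continuous curve with $\partial_s\theta\in-D(\theta)$ for almost every $s$. An \emph{equilibrium} is a point with $0\in D(\theta)$. This includes all solutions under the convention $\sigma'(0)=0$ of \cite{Ch}, and also those that slide along a discontinuity. Our results hold for every orbit, so uniqueness is not needed.

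\begin{lemma}\label{lm-orbit}
Every initial point has an orbit defined for all $s\geq0$. Along any orbit, $\partial_s\cC=-|\partial_s\theta|^2$ almost everywhere.

If $0\leq\cC-E\leq K|\partial_s\theta|^2$ almost everywhere on $[s_0,s_1)$, where $s_1\leq\infty$, then on this interval
\begin{equation}\label{eq-PL}
 \cC(s)-E\leq e^{-(s-s_0)/K}(\cC(s_0)-E),\qquad
 \int_s^{s_1}|\partial_t\theta|\,dt\leq2\sqrt{K(\cC(s)-E)} .
\end{equation}
In particular, suppose that $0\leq \cC(\theta)-E\leq K|g|^2$ whenever $|\theta-\theta(0)|\leq\rho$ and $g\in D(\theta)$, and that $4K(\cC(0)-E)<\rho^2$. Then the orbit stays in this ball and converges exponentially to a point with loss $E$.
\end{lemma}

\begin{proof}
The map $D$ is locally bounded, has closed graph, and has nonempty compact convex values. Differential inclusions with these properties have local solutions \cite[\S7]{Fi}; we apply this in a chart.

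An absolutely continuous function $f$ has $f'=0$ almost everywhere on $\{f=0\}$. At almost every time, therefore, $(\sigma\circ f)'=hf'$ for all admissible $h$ simultaneously. Applying this layer by layer gives $\partial_s\cC=\langle g,\partial_s\theta\rangle$ for all $g\in D(\theta)$, and hence the energy identity. The length of an orbit up to time $s$ is thus at most $\sqrt{s\,\cC(0)}$, so solutions extend to all times.

The first bound in \eqref{eq-PL} is Gronwall's inequality. For the second, we have $-\partial_s\sqrt{\cC-E}\geq|\partial_s\theta|/(2\sqrt K)$ while $\cC>E$. If $\cC$ reaches $E$, the orbit is at rest for the remainder of the interval. For the last assertion, apply \eqref{eq-PL} up to the first exit time from the ball. The length bound shows that there is no such time.
\end{proof}

\section{Effective equations for cluster separated truncations}

Consider one layer and its cluster, and omit the index $\ell$. We introduce
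\[
 p=-(\beta+\ty),\qquad c=Rp,\qquad u_i=Rz_i,\qquad \xi_i=u_i-c=R(x_i+\beta).
\]
Thus $p$ is the position of the apex $-\beta$ of the sectors relative to the label. Averages over $i=1,\dots,N$ are written as $\int\cdots d\mu$, with the index $i$ suppressed. By \eqref{eq-tau}, $R(\tau(x_i)-\ty)=\max(u_i,c)$, so the loss of the cluster is
\begin{equation}\label{eq-C}
 C(p,R)=\frac12\int|\max(u,c)|^2\,d\mu .
\end{equation}

\begin{theorem}\label{thm-eff}
While an orbit is cluster separated, each layer follows the gradient flow of \eqref{eq-C}. This flow is given by
\begin{equation}\label{eq-eff}
 \partial_sp=-R^TJR\,p,\qquad \partial_sR=\Omega R,
\end{equation}
where, with $H_i$ admissible for $\xi_i$,
\begin{equation}\label{eq-Om}
\begin{gathered}
 J=\int H^\perp d\mu,\\
 \Omega=-\pi_-\Big(\int Huu^Td\mu+Jcc^T\Big)=\frac12\int[H,\,cc^T-uu^T]\,d\mu .
\end{gathered}
\end{equation}
The corresponding gradient $g$ satisfies $|g|^2=|Jc|^2+|\Omega|^2$. Both $C$ and $|p|$ are nonincreasing along orbits.
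\end{theorem}

We prove this in Appendix \ref{app-eff}.

To compare with \cite{Ch}, let $M=-\frac12(\xi c^T+c\,\xi^T)$, which is the matrix $M^{(\ell)}$ used there. Then
\[
 \Omega=\int\Big[H,\;M-\frac12\xi\xi^T\Big]d\mu ,
\]
whereas \cite[Theorem 3.2]{Ch} has $\int[H,M]\,d\mu$. The difference arises in Appendix A of that paper, where $H\xi\xi^TH+H\xi\xi^T$ is recorded as the symmetric matrix $2H\xi\xi^TH$. The general formula for the weights in \cite[Theorem 5.1]{Ch} does contain the extra term. As a check, take $Q=2$, $N=1$, $p=0$ and $u=(\cos\varphi,-\sin\varphi)^T$ with $0<\varphi<\pi/2$. Then $M=0$, but $C=\frac12\cos^2\varphi$ has nonzero derivative under rotations.

\section{Geometry of orbits of the effective equations}

Throughout this section, we consider \eqref{eq-eff}. This is the case $L=1$ of the model, so Lemma \ref{lm-orbit} applies. Let $\varrho_-=\min_i|z_i|$ and $\varrho_+=\max_i|z_i|$.

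\begin{definition}
Let $\vartheta_q=\arcsin(q^{-1/2})$. A finite family of nonzero vectors in a $q$-dimensional Euclidean space is \emph{narrow} if they all lie within an angle $\alpha<\vartheta_q$ of a unit vector $a$. We call $a$ an axis and $\gamma=\sin(\vartheta_q-\alpha)$ the gap.

Neuron $r\in\{1,\dots,Q\}$ is \emph{idle} if $\xi_{i,r}\geq0$ for all $i$.
\end{definition}

If $(z_i)$ is narrow, its Gram matrix has positive entries, since $2\vartheta_Q\leq\pi/2$. By Perron's theorem, $\lambda_Q$ is then simple, and it has an eigenvector $v$ which is a linear combination of the $z_i$ with strictly positive coefficients.

\subsection{Equilibria}

The following lemma is the central estimate. It shows that the torques exerted by the points of a narrow cluster cannot cancel, whatever the orientation of the cluster.

\begin{lemma}\label{lm-torque}
Let $(u_i)$ be narrow in $\R^q$ with gap $\gamma$. There are an index $k$ and a sign such that $\pm u_{i,k}\geq\gamma|u_i|$ for all $i$. Moreover,
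\begin{equation}\label{eq-torque}
 \Gamma:=\int(u_+u_-^T-u_-u_+^T)\,d\mu
 \quad\text{satisfies}\quad
 \|\Gamma\|\geq\frac{\gamma}{\sqrt q}\int|u_+|\,|u_-|\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
By the triangle inequality for angles, for nonzero $b,b'$,
\begin{equation}\label{eq-angle}
 \langle f,b\rangle\geq q^{-1/2}|f||b|,\quad \angle(b,b')\leq\alpha
 \quad\Longrightarrow\quad \langle f,b'\rangle\geq\gamma|f||b'| .
\end{equation}
Some coordinate of the axis has $|a_k|\geq q^{-1/2}$. Taking $f=\pm e_k$, $b=a$ and $b'=u_i$ proves the first claim.

For the second, let $|\cdot|_1$ be the $\ell^1$ norm, and observe that
\[
 \langle a,\Gamma\ones\rangle=\int\langle a,f(u)\rangle\,d\mu,\qquad
 f(u):=|u_-|_1\,u_+-|u_+|_1\,u_- .
\]
If $u_+=0$ or $u_-=0$, then $f(u)=0$. Otherwise, each of $u_\pm$ has at most $q-1$ nonzero entries. The two numbers
\[
 f_+=|u_-|_1|u_+|,\qquad f_-=|u_+|_1|u_-|
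\]
therefore lie between $|u_+||u_-|$ and $\sqrt{q-1}\,|u_+||u_-|$. Since $|f(u)|^2=f_+^2+f_-^2$, it follows that $\min(f_+,f_-)\geq|f(u)|/\sqrt q$. Hence
\[
 \langle f(u),u\rangle=f_+|u_+|+f_-|u_-|\geq q^{-1/2}|f(u)||u| .
\]
Now \eqref{eq-angle} with $b=u$ and $b'=a$ gives $\langle a,f(u)\rangle\geq\gamma|f(u)|\geq\gamma|u_+||u_-|$. We average this and use $|\ones|=\sqrt q$.
\end{proof}

The angle $\vartheta_Q$ is also exactly what is needed to pass to lower dimensions.

\begin{lemma}\label{lm-proj}
Let $(z_i)$ be narrow in $\R^Q$. Let $V$ be a subspace containing a nonzero linear combination of the $z_i$ with nonnegative coefficients. Then the orthogonal projections $\Pi z_i$ onto $V$ form a narrow family in $V$.
\end{lemma}

\begin{proof}
We may assume $q=\dim V\leq Q-1$. The circular cone with axis $a$ and half-angle $\alpha$ is convex, so it contains a nonzero vector of $V$. Thus $|\Pi a|\geq\cos\alpha$. The positive multiple $z_i'=\langle a,z_i\rangle z_i/|z_i|^2$ of $z_i$ satisfies $|z_i'-a|\leq\sin\alpha$. Consequently,
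\[
 |\Pi z_i'-\Pi a|\leq|\Pi a|\tan\alpha,\qquad \tan\alpha<(Q-1)^{-1/2}\leq q^{-1/2}.
\]
It follows that $\Pi z_i\neq0$ and $\angle(\Pi z_i,\Pi a)\leq\arcsin(\tan\alpha)<\vartheta_q$.
\end{proof}

Next, we eliminate the bias. For $A\subset\{1,\dots,Q\}$ with complement $B$, write $u=(u_A,u_B)$, let $\id_A$ be the coordinate projection, and set
\begin{gather*}
 \phi_A(u)=(u_A,(u_B)_+),\\
 F_A(R)=\frac12\int|\phi_A(u)|^2d\mu,\qquad
 \Omega_A(R)=-\pi_-\int\phi_A(u)u^Td\mu .
\end{gather*}
These functions are continuous in $R$. Since $\phi_A(u)=u+(0,(u_B)_-)$, we have
\begin{equation}\label{eq-blocks}
\begin{gathered}
 F_A=\frac12\tr\Sigma-\frac12\int|(u_B)_-|^2d\mu,\\
 (\Omega_A)_{AB}=\frac12\int u_A(u_B)_-^T\,d\mu,\qquad
 (\Omega_A)_{BB}=\frac12\Gamma_B,
\end{gathered}
\end{equation}
where $\Gamma_B$ is the matrix \eqref{eq-torque} of the family $(u_{i,B})$.

\begin{lemma}\label{lm-reduce}
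Let $A$ be the set of idle neurons at $(p,R)$, and let $J,\Omega,g$ be given by any admissible matrices. Suppose $0<m\leq1$ and $J_{rr}\geq m$ for all $r\in B$; this always holds with $m=1/N$. Then
\[
 |c_B|\leq\frac{|g|}m,\qquad |C-F_A|\leq\frac12|c_B|^2,\qquad
 |\Omega_A|\leq\Big(1+\frac{\varrho_+}m+|p|\Big)|g| .
\]
\end{lemma}

\begin{proof}
The first bound follows from $|Jc|\leq|g|$.

For $r\in A$, we have $\max(u_r,c_r)=u_r$. Moreover, $h_ru_r-u_r=-(1-h_r)c_r$, because $h_r<1$ forces $u_r=c_r$. For $r\in B$, we have
\[
 |\max(u_r,c_r)^2-(u_r)_+^2|\leq c_r^2,\qquad |h_ru_r-(u_r)_+|\leq|c_r| .
\]
Indeed, the two squares agree if $u_r\geq|c_r|$, and both lie in $[0,c_r^2]$ otherwise. The second difference vanishes if $|u_r|>|c_r|$, and is always at most $|u_r|$.

Summing over $r$ proves the bound on $C-F_A$. We also see that row $r$ of $\int(Hu-\phi_A(u))u^Td\mu$ has norm at most $\varrho_+J_{rr}|c_r|/m$, for $r$ in either set. By \eqref{eq-Om}, $|\Omega-\Omega_A|\leq(\varrho_+/m+|p|)|Jc|$, which gives the last bound.
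\end{proof}

\begin{lemma}\label{lm-zeros}
Let the cluster be narrow. Suppose that $\Omega_A(R)=0$ and $F_A(R)\neq\frac12\tr\Sigma$. Then $(u_{i,B})$ is narrow in $\R^B$, and $u_{i,B}\leq0$ for all $i$. The projection $P=R^T\id_AR$ satisfies
\[
 [P,\Sigma]=0,\qquad Pv=0,\qquad F_A(R)=\tfrac12\tr(P\Sigma).
\]
In particular, $F_A\in\cE$ at every zero of $\Omega_A$.
\end{lemma}

\begin{proof}
By \eqref{eq-blocks}, there is $k\in B$ such that $(u_k)_-$ does not vanish on the whole cluster. The vector $\int(u_k)_-\,u\,d\mu$ has a negative $k$-th coordinate. Its $A$-component vanishes, since $(\Omega_A)_{AB}=0$. By Lemma \ref{lm-proj}, $(u_{i,B})$ is narrow.

Since $\Gamma_B=0$, Lemma \ref{lm-torque} shows that each $u_{i,B}$ is either $\geq0$ or $\leq0$. By the same lemma, one coordinate has the same strict sign for all $i$. Thus the same alternative holds for all $i$, and by the choice of $k$ it is $u_{i,B}\leq0$.

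Now $(\Omega_A)_{AB}=0$ reads $\int u_Au_B^T\,d\mu=0$, which is $[P,\Sigma]=0$. Also $F_A=\frac12\int|u_A|^2d\mu=\frac12\tr(P\Sigma)$. As $\lambda_Q$ is simple, $Pv\in\{0,v\}$. Finally, $Rv$ is a strictly positive combination of the $u_i$. Hence $(Rv)_k<0$, which excludes $Pv=v$.
\end{proof}

\begin{proposition}\label{prop-equi}
Let the cluster be narrow, and let $(p,R)$ be an equilibrium. Then each neuron either is idle or satisfies $\xi_{i,r}\leq0$ for all $i$. With $A$ the set of idle neurons and $P=R^T\id_AR$,
\begin{equation}\label{eq-limit}
 \tau(x_i)=\ty+P(x_i-\ty),\qquad [P,\Sigma]=0,\qquad C=\tfrac12\tr(P\Sigma)\in\cE ,
\end{equation}
and either $P=\id$ or $Pv=0$.
\end{proposition}

\begin{proof}
If $B=\emptyset$, then $\tau$ fixes the cluster and $P=\id$. Otherwise, Lemma \ref{lm-reduce} with $g=0$ gives $c_B=0$ and $\Omega_A=0$. For $k\in B$, some point has $u_{i,k}<c_k=0$, so $F_A<\frac12\tr\Sigma$. Lemma \ref{lm-zeros} applies and yields $\max(u_i,c)=(u_{i,A},0)$, together with the remaining claims.
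\end{proof}

Note that a state with $\xi_i<0$ for all $i$ has $\partial_sp=-p$. The fully truncated equilibria of \cite[Proposition 4.1]{Ch} therefore require $p=0$.

\subsection{Flow of $\beta$ and $R$ for arbitrary initial data}

We can now state the main result.

\begin{theorem}\label{thm-main}
Let the cluster be narrow.
\begin{enumerate}
\item[(a)] Every orbit of \eqref{eq-eff} converges to an equilibrium $(p_*,R_*)$, and
\[
 |p(s)-p_*|+|R(s)-R_*|=O(e^{-\kappa s})\qquad(s\to\infty).
\]
The rate $\kappa>0$ depends only on the cluster and on an upper bound for $|p(0)|$; the implied constant may depend on the orbit. In the limit, no neuron has data strictly on both sides of its hyperplane, and \eqref{eq-limit} holds.
\item[(b)] The set of limiting losses is exactly the set $\cE$ in \eqref{eq-E}. For each $k=0,\dots,Q$, there is a nonempty open set of initial data whose orbits all have limiting loss $\frac12(\lambda_1+\dots+\lambda_k)$.
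\end{enumerate}
The angle $\vartheta_Q$ is optimal: for every $\alpha\in(\vartheta_Q,\pi/2)$, there is a cluster within angle $\alpha$ of an axis for which the conclusion of \textup{(a)} fails for all $R(0)$ and all sufficiently small $|p(0)|$.
\end{theorem}

The exponential rate comes from a gradient inequality above every critical level. It needs no genericity assumption on the data or on the spectrum of $\Sigma$.

\begin{lemma}\label{lm-gradient}
Let the cluster be narrow, and let $\epsilon_0$ be half the least distance between distinct elements of $\cE$. For every $\rho>0$ there is $K$ such that
\[
 C-E\leq K|g|^2
\]
whenever $|p|\leq\rho$, $g\in D(p,R)$, $E\in\cE$ and $E\leq C\leq E+\epsilon_0$.
\end{lemma}

\begin{proof}
Otherwise, there are $E\in\cE$ and a sequence $(p_n,R_n,g_n)$ as in the statement with $C_n-E>n|g_n|^2$. In particular $g_n\to0$. Passing to a subsequence, we may assume that the idle set $A$ is constant and that $R_n\to R_*$. By Lemma \ref{lm-reduce},
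\[
 C_n=F_A(R_n)+O(|g_n|^2),\qquad \Omega_A(R_n)=O(|g_n|).
\]
Thus $\Omega_A(R_*)=0$, and Lemma \ref{lm-zeros} gives $F_A(R_*)\in\cE\cap[E,E+\epsilon_0]=\{E\}$. To reach a contradiction, it suffices to prove
\begin{equation}\label{eq-goal}
 F_A(R_n)\leq E+O(|g_n|^2).
\end{equation}
If $E=\frac12\tr\Sigma$, this follows from \eqref{eq-blocks}.

In the remaining case, the vectors $(R_*z_i)_B$ form a narrow family and are $\leq0$. For large $n$, the vectors $u_{i,B}=(R_nz_i)_B$ therefore form a narrow family with a uniform gap, and $|(u_{i,B})_-|$ is bounded away from zero. Since $\Gamma_B=O(|g_n|)$, Lemma \ref{lm-torque} gives $(u_{i,B})_+=O(|g_n|)$ for all $i$. By \eqref{eq-blocks}, also $\int u_Au_B^Td\mu=O(|g_n|)$. With $P_n=R_n^T\id_AR_n$, we obtain
\[
 F_A(R_n)=\tfrac12\tr(P_n\Sigma)+O(|g_n|^2),\qquad [P_n,\Sigma]=O(|g_n|).
\]

Split $P_n$ into blocks $P_n^{\lambda\lambda'}$ according to the eigenspaces of $\Sigma$. The commutator bound gives $P_n^{\lambda\lambda'}=O(|g_n|)$ for $\lambda\neq\lambda'$. From $P_n^2=P_n$,
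\[
 P_n^{\lambda\lambda}-(P_n^{\lambda\lambda})^2
 =\sum_{\lambda'\neq\lambda}P_n^{\lambda\lambda'}P_n^{\lambda'\lambda}=O(|g_n|^2).
\]
Hence the eigenvalues of the symmetric matrix $P_n^{\lambda\lambda}$ are within $O(|g_n|^2)$ of $\{0,1\}$. Its trace is within $O(|g_n|^2)$ of an integer, and for large $n$ that integer is $\lim_n\tr P_n^{\lambda\lambda}$. Multiplying by $\lambda$ and summing gives $\tr(P_n\Sigma)=2E+O(|g_n|^2)$. This proves \eqref{eq-goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(a) The orbit is bounded because $|p|$ is nonincreasing. Since $\int_0^\infty|g|^2ds\leq C(0)$, there are times $s_n\to\infty$ along which $g\to0$ and the orbit converges. As $D$ has closed graph, this limit is an equilibrium. By Proposition \ref{prop-equi}, $C(s)$ decreases to some $E\in\cE$.

Lemma \ref{lm-gradient} therefore applies for all large $s$. By \eqref{eq-PL}, the whole orbit converges, with $\kappa=1/(2K)$. The description of the limit is Proposition \ref{prop-equi}.

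(b) The states with $c<u_i$ for all $i$ form an open set of equilibria with loss $\frac12\tr\Sigma$.

Now let $I\subset\{1,\dots,Q-1\}$, and let $P$ project onto the span of orthonormal eigenvectors belonging to $\lambda_k$, $k\in I$. Since $v\in\ker P$, the vectors $(\id-P)z_i$ are narrow in $\ker P$, by Lemma \ref{lm-proj}. Choose $A$ and $R$ so that $P=R^T\id_AR$, and so that $R$ maps the axis of this family to a negative multiple of $\id_B\ones$. By \eqref{eq-angle}, $u_{i,B}<0$ for all $i$. Take $c_B=0$ and $c_A<\min_iu_{i,A}$. Then all $H_i$ equal $\id_A$, so
\[
 Jc=0,\qquad \Omega=\tfrac12[\id_A,\,cc^T-R\Sigma R^T]=0 .
\]
This is an equilibrium with loss $E=\frac12\sum_{k\in I}\lambda_k$.

Near this point, $C=\frac12\tr(R^T\id_AR\,\Sigma)+\frac12|c_B|^2$. If $I=\{1,\dots,k\}$, this is at least $E$, by the variational principle for the sum of the $k$ lowest eigenvalues. Lemma \ref{lm-gradient} and the last part of Lemma \ref{lm-orbit} show that all orbits starting sufficiently close have limiting loss $E$.

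It remains to prove optimality. Fix a unit vector $a$ and $Q^{-1/2}<t<\sin\alpha$. Choose finitely many $z_i$ with $|z_i-a|\leq\sin\alpha$ whose convex hull contains the closed ball of radius $t$ about $a$. Put $2\epsilon=t-Q^{-1/2}$. For every $R$ there is $r$ with $|(Ra)_r|\leq Q^{-1/2}$, and then $\max_iu_{i,r}\geq2\epsilon$ and $\min_iu_{i,r}\leq-2\epsilon$. If $|p(0)|<\epsilon$, then $|c_r|<\epsilon$ at all times and at every limit point. Thus some neuron always has data strictly on both sides of its hyperplane.
\end{proof}

\subsection{Convergence to zero loss}

Let $\lambda^+$ be the least positive eigenvalue of $\Sigma$, and define the transversal inradius of a narrow cluster by
\[
 \rho_0=\min_{e\perp v,\ |e|=1}\ \max_i\,\langle e,z_i\rangle .
\]
If $\Sigma$ is invertible, then $\rho_0>0$. Indeed, if $e\perp v$ and all $\langle e,z_i\rangle\leq0$, these inner products must all vanish.

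\begin{corollary}\label{cor-zero}
For a narrow cluster, $\tau(x_i)\to\ty$ exponentially for all $i$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $C(0)<\frac12\lambda^+$;
\item[(ii)] $|p(0)|<\rho_0$, and $C(0)$ is less than the loss $\frac12\tr\Sigma$ of the identity map.
\end{enumerate}
The threshold in \textup{(i)} is optimal for every narrow cluster.
\end{corollary}

\begin{proof}
The number $\frac12\lambda^+$ is the least positive element of $\cE$, and it is the loss of an equilibrium. This proves (i) and its optimality.

Under (ii), the limiting projection is not $\id$, so $Pv=0$. If neuron $r$ were idle in the limit, then $R_*^Te_r\perp v$, and $c_r\leq\min_iu_{i,r}\leq-\rho_0$. This contradicts $|p_*|\leq|p(0)|$. Hence $P=0$.
\end{proof}

For instance, let $\Sigma$ be invertible, $\beta(0)=-\ty$, and $R(0)$ Haar distributed. Then (ii) can fail only if $R(0)z_1\geq0$. The loss therefore tends to zero with probability at least $1-2^{-Q}$.

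For frozen $R$, it is observed in \cite[Section 4.3]{Ch} that the decay accelerates as more points are truncated. The next theorem gives a bound of this type for the coupled flow. Define
\[
 m=\min_r\frac1N\#\{i:\xi_{i,r}<0\},\qquad
 K_0=1+\frac{2\sqrt{NQ}\,(1+2\varrho_+)}{\gamma^2\varrho_-}.
\]

\begin{theorem}\label{thm-rate}
Let the cluster be narrow with gap $\gamma$. At every $(p,R)$ and for every $g\in D(p,R)$,
\begin{equation}\label{eq-rate}
 m\sqrt{2C}\leq K_0|g| .
\end{equation}
Consequently, every orbit satisfies
\[
 C(s)\leq C(0)\exp\Big(-\frac2{K_0^2}\int_0^sm(t)^2\,dt\Big).
\]
\end{theorem}

\begin{proof}
We may assume $m>0$, so that $A=\emptyset$. Lemma \ref{lm-reduce} gives
\[
 |p|\leq\frac{|g|}m,\qquad \sqrt{2C}\leq|p|+\Big(\int|u_+|^2d\mu\Big)^{1/2}.
\]
If $|p|\geq\gamma\varrho_-$, the last term is at most $\varrho_+|p|/(\gamma\varrho_-)$, and \eqref{eq-rate} follows.

Suppose $|p|<\gamma\varrho_-$. The sign in Lemma \ref{lm-torque} must be negative, since otherwise neuron $k$ would be idle. Thus $|(u_i)_-|\geq\gamma\varrho_-$ for all $i$. By \eqref{eq-torque} and Lemma \ref{lm-reduce},
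\[
 \gamma^2\varrho_-\int|u_+|\,d\mu\leq2\sqrt Q\,|\Omega_\emptyset|
 \leq2\sqrt Q\,(1+2\varrho_+)\frac{|g|}m .
\]
Since $(\int|u_+|^2d\mu)^{1/2}\leq\sqrt N\int|u_+|\,d\mu$, we again obtain \eqref{eq-rate}. The decay estimate follows from $\partial_sC=-|g|^2$.
\end{proof}

\subsection{Full truncation in finite time}

Convergence to zero loss need not involve full truncation at a finite time. For $p(0)=0$, the flow reduces to $\partial_sR=\Omega_\emptyset(R)R$. This vector field is Lipschitz, so a nonconstant orbit never reaches an equilibrium.

We say that an orbit \emph{collapses by time $s_1$} if, for $s>s_1$, all $\xi_i<0$, $R$ is constant, and $\partial_sp=-p$. The last two properties follow from the first by \eqref{eq-Om}. The next criterion refines the continuity argument of \cite{Ch} and does not require narrowness. Call a point \emph{mixed} if neither $\xi_i>0$ nor $\xi_i<0$.

\begin{theorem}\label{thm-finite}
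Let $(p_0,R_0)$ be the initial data, let $\varphi,m_0>0$ and $\eta\geq0$, and put
\[
 t_r=\max\big\{-|p_0|,\ \min\{(R_0p_0)_r,0\}-\varphi|p_0|\big\}.
\]
Assume that for all $R$ with $\|R-R_0\|\leq\varphi$:
\begin{enumerate}
\item[(i)] $Rz_i<0$ for all $i$;
\item[(ii)] for each $r$, at least $m_0N$ points satisfy $(Rz_i)_r<t_r$;
\item[(iii)] $\int_{\rm mixed}|\xi|\,d\mu\leq\eta$ whenever $|p|\leq|p_0|$.
\end{enumerate}
If $\eta|p_0|<2m_0\varphi$, then $|p(s)|\leq e^{-m_0s}|p_0|$, and the orbit collapses in finite time.
\end{theorem}

\begin{proof}
Consider the maximal interval on which $\Phi(s):=\int_0^s\|\Omega\|\,dt\leq\varphi$. There, $\|R-R_0\|\leq\varphi$. Since $\partial_sc=\Omega c-Jc$, we have $\partial_sc_r\geq-\|\Omega\||p_0|$ whenever $c_r<0$. Together with $|c|\leq|p_0|$, this gives $c_r\geq t_r$. By (ii), $J\geq m_0$, and hence $|p(s)|\leq e^{-m_0s}|p_0|$.

Only mixed points contribute to $\Omega$. To bound one contribution, we may assume by convexity that $H=\id_S$ for an index set $S$ with complement $S'$. The operator norm of $[H,uu^T-cc^T]$ is that of the block
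\[
 u_Su_{S'}^T-c_Sc_{S'}^T=\xi_Sc_{S'}^T+u_S\xi_{S'}^T .
\]
As $c_S\leq u_S<0$, this norm is at most $|\xi_S||c_{S'}|+|c_S||\xi_{S'}|\leq|\xi||p|$. Thus $\|\Omega\|\leq\frac12\eta|p|$, and $\Phi\leq\eta|p_0|/(2m_0)<\varphi$. The interval is therefore $[0,\infty)$.

By (i) and compactness, $u_i\leq-\delta\ones$ along the orbit for some $\delta>0$. As soon as $e^{-m_0s}|p_0|<\delta$, all $\xi_i$ are negative.
\end{proof}

This contains \cite[Theorem 4.2]{Ch}, now for the corrected equations. In the notation used there, and with the radius $\eta_2$ as defined in its proof, take $m_0=1-\eta_0$, $\eta=2\eta_1$, and $\varphi$ slightly less than $\eta_2$. Conditions (i) and (ii) follow by evaluating the hypotheses of that theorem at $c=-\epsilon\ones$ for small $\epsilon$, and at $c=-1.1|p_0|e_r$. Condition (iii) follows by shifting $c$ by $\pm\epsilon\ones$, which accounts for points on sector boundaries. Finally, $(1-\eta_0)\eta_2>\eta_1|p_0|$.

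The gain is that $m_0$ may be as small as $1/N$. Suppose only that $R_0z_i<0$ for all $i$ and that no neuron is initially idle. Then (i)--(iii) hold with $m_0=1/N$, $\eta=\varrho_++|p_0|$ and small $\varphi$. The remaining inequality holds once $p_0$ and the $z_i$ are scaled by a sufficiently small common factor.

At a fixed scale, the rotation can overpower the translation. For tight clusters, we can locate the transition.

\begin{theorem}\label{thm-critical}
Fix $R_0\in O(Q)$, a vector $\bar z$ with $R_0\bar z<0$, and $\epsilon,\Delta_0>0$. There are $d_0,T>0$, independent of $N$, with the following property. Assume that $|z_i-\bar z|\leq d$ for all $i$, where $0<d\leq d_0$. Let $R(0)=R_0$ and $\Delta:=|p(0)-\bar z|\leq\Delta_0$, and suppose that no neuron is idle at $s=0$. Put
\[
 m_*=\frac{\Delta^2}{2+\Delta^2}.
\]
\begin{enumerate}
\item[(a)] If $\xi_{i,r}(0)<0$ for at least $(m_*+\epsilon)N$ points, then $\xi_{i,r}(Td)<0$ for all $i$.
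\item[(b)] If $\xi_{i,r}(0)\leq0$ for at most $(m_*-\epsilon)N$ points, then $\xi_{i,r}(Td)>0$ for all $i$.
\item[(c)] If \textup{(a)} applies to every $r$, the orbit collapses by time $Td$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar u=R_0\bar z$, $\delta=\min_r|\bar u_r|$ and $T=8/(\delta\epsilon)$. Implied constants depend only on the fixed quantities. The velocity of the orbit is bounded, so on $[0,Td]$,
\[
 u_i=\bar u+O(d),\qquad \xi_i=R_0(\bar z-p(0))+O(d),\qquad (\xi_i)_+=O(d).
\]
The last estimate holds because no neuron is initially idle and $|\xi_i-\xi_j|\leq2d$.

Fix $r$, and consider a time at which $|\xi_{i,r}|\leq3d$ for all $i$. Then $c_r=\bar u_r+O(d)$ and $c_rc_k-u_ru_k=-\bar u_r\xi_k+O(d)$. By \eqref{eq-Om},
\begin{align*}
 (\Omega\xi_i)_r
 &=-\frac{\bar u_r}2\int\sum_k(h_r-h_k)\,\xi_k\,\xi_{i,k}\,d\mu+O(d)\\
 &=-\frac{\bar u_r}2\int\big(h_r\langle\xi,\xi_i\rangle-\langle\xi_+,\xi_i\rangle\big)d\mu+O(d)\\
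 &=-\frac{\bar u_r}2(1-J_{rr})\Delta^2+O(d).
\end{align*}
Since $\partial_s\xi_i=\Omega\xi_i+Jc$, we conclude that for all $i$,
\begin{equation}\label{eq-drift}
 \partial_s\xi_{i,r}=-|\bar u_r|\Big(1+\frac{\Delta^2}2\Big)(J_{rr}-m_*)+O(d).
\end{equation}
Choose $d_0$ so that this error is at most $\delta\epsilon/2$, and so that $u_i<0$ on $[0,Td]$.

For (a), let $S=\{i:\xi_{i,r}(0)<0\}$, $Y_S=\max_{i\in S}\xi_{i,r}$ and $Y=\max_i\xi_{i,r}$. Whenever $Y_S<0$ and $Y\geq-d$, we have $J_{rr}\geq m_*+\epsilon$, and \eqref{eq-drift} applies. All $\xi_{i,r}$ then decrease with speed at least $\delta\epsilon/2$. In particular, $Y_S$ decreases whenever it lies in $[-d,0)$, so it cannot reach $0$. It follows that $Y$ decreases with speed at least $\delta\epsilon/2$ whenever $Y\geq-d$. Since $Y(0)<2d$, we get $Y(Td)\leq-d$.

Part (b) follows from the same argument applied to $-\xi_{i,r}$, with $S=\{i:\xi_{i,r}(0)>0\}$ and $J_{rr}\leq m_*-\epsilon$.

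In case (c), at time $Td$ we have $u_i<\min(c,0)$ for all $i$. While all $\xi_i<0$, the $u_i$ are constant and $c(s)=e^{-(s-Td)}c(Td)\geq\min(c(Td),0)$. The strict inequalities therefore persist for all later times.
\end{proof}

\section{Gradient flow of the full network}

We return to the loss \eqref{eq-loss}. In \cite{Ch}, cluster separation is a standing assumption along the orbit. Our first result derives it, without requiring the initial loss to be small.

\begin{theorem}\label{thm-persist}
Fix centers $\bar x_\ell$, labels $\ty_\ell$, rotations $R_\ell(0)$, and $\epsilon,\Delta_0>0$. Suppose that each layer and its cluster satisfy the hypotheses of Theorem \ref{thm-critical}\textup{(c)}, with $\bar z=\bar x_\ell-\ty_\ell$. Assume that
\begin{equation}\label{eq-margin}
\begin{aligned}
 R_\ell(0)(\bar x_j+\beta^{(\ell)})&\geq\epsilon\ones&&(j>\ell),\\
 R_\ell(0)(\beta^{(\ell)}-\beta^{(j)})&\geq\epsilon\ones&&(j<\ell)
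\end{aligned}
\end{equation}
holds both for the initial biases and for the biases $(-\ty_\ell)_\ell$. If the cluster radius $d$ is sufficiently small, then every orbit of the full network with these initial data is cluster separated for all $s\geq0$. All clusters collapse by time $O(d)$, and afterwards $\partial_s\cC=-2\cC$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm-critical} and its proof, orbits of the effective equations satisfy
\begin{gather*}
 R_\ell(s)=R_\ell(0)+O(d),\qquad
 \tau^{(\ell)}(x_{\ell,i})=-\beta^{(\ell)}(s)+O(d),\\
 \beta^{(\ell)}(s)=e^{-s}\beta^{(\ell)}(0)-(1-e^{-s})\ty_\ell+O(d),
\end{gather*}
uniformly in $s\geq0$. The inequalities \eqref{eq-margin} are affine in the biases, so they hold on the segment between the two given choices. The estimates above thus imply cluster separation with margin $\epsilon-O(d)\geq\epsilon/2$.

In particular, the initial point is cluster separated. By Theorem \ref{thm-eff}, an orbit of the full network obeys the effective equations up to the first time at which separation fails. The uniform margin excludes such a time. The remaining claims follow from Theorem \ref{thm-critical}(c).
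\end{proof}

These hypotheses can be met for every $L=Q$. Take $\ty_\ell=e_\ell$. After the $\ell$-th coordinate is reflected, the vectors $\ty_j-\ty_\ell$, $j\neq\ell$, become $e_j+e_\ell$. A small rotation with generator $\ones e_\ell^T-e_\ell\ones^T$ makes all their entries positive. Let $R_\ell(0)$ be the composition of these two maps, and put $-\beta^{(\ell)}(0)=\bar x_\ell=\ty_\ell-tR_\ell(0)^T\ones$ for small $t>0$. Here $m_*=0$, so any fixed positive truncated fraction suffices.

The dynamics without cluster separation are left open in \cite[Section 5]{Ch}. We treat the case in which layers may deform later clusters. Let $\cG$ be the set of one-sidedly separated parameters such that, for every $j$, the incoming cluster $(x_{j,i}^{[j-1]}-\ty_j)_i$ is narrow and no neuron of layer $j$ is idle on it. This set is open.

\begin{theorem}\label{thm-deep}
For every compact $\cK\subset\cG$ there is $K$ such that
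\begin{equation}\label{eq-deep}
 \cC(\theta)\leq K|g|^2\qquad\text{for all }\theta\in\cK,\ g\in D(\theta).
\end{equation}
Hence all equilibria in $\cG$ have zero loss, and $\partial_s\cC\leq-\cC/K$ while an orbit is in $\cK$.

If $\cK$ contains the closed ball of radius $\rho$ about $\theta(0)$ and $4K\cC(0)<\rho^2$, then the orbit converges exponentially to a point with zero loss. In particular, this holds for all initial data near any point of $\cG$ with zero loss.
\end{theorem}

The proof, with an explicit $K$, is in Appendix \ref{app-deep}.

For an example, take $L=Q=2$, $\ty_1=0$, $\ty_2=(10,0)$ and $\beta^{(\ell)}=-\ty_\ell$. Let $R_1=\id$, and let $R_2$ have rows $(-1,\pm1)/\sqrt2$. Place the clusters in the unit discs about $(-3,-3)$ and $(14,0)$. This is a point of $\cG$ with zero loss. If the second cluster has points below the horizontal axis, the first layer moves them, and no nearby parameter is cluster separated.

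\appendix

\section{Proof of Theorem \ref{thm-eff}}\label{app-eff}

Under variations $\delta x$, $\delta\beta$ and $\delta R=\omega R$ with $\omega^T=-\omega$, the chain rule applied to \eqref{eq-tau} gives
\begin{equation}\label{eq-var}
 \delta\tau=R^THR\,\delta x-R^TH^\perp R\,\delta\beta
 +R^T\big(H\omega\xi-\omega\sigma(\xi)\big),
\end{equation}
where $\xi=R(x+\beta)$. For $\xi>0$, this is $\delta\tau=\delta x$. At a cluster separated point, layer $\ell$ therefore receives a gradient only from cluster $\ell$, and this is a gradient of \eqref{eq-C}.

Let $w=\max(u,c)=\sigma(\xi)+c$. Then
\[
 \delta w=H\omega u+H^\perp(\omega c+R\,\delta p).
\]
For admissible $H$, we have $Hw=Hu$ and $H^\perp w=H^\perp c$. Hence
\[
 \delta C=\int\langle w,\delta w\rangle\,d\mu
 =\langle R^TJc,\delta p\rangle+\tr(G^T\omega),\qquad
 G=\int Huu^Td\mu+Jcc^T .
\]
The gradient is thus $g=(R^TJc,\ \pi_-(G)R)$. It is affine in the matrices $H_i$, so convex combinations of such gradients have the same form. This proves \eqref{eq-eff}, the first expression for $\Omega$, and the formula for $|g|$.

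For symmetric $X$, we have $2\pi_-(HX)=[H,X]=-[H^\perp,X]$, which gives the second expression for $\Omega$. Finally, $\partial_sC=-|g|^2$ by Lemma \ref{lm-orbit}, and $\partial_s|p|^2=-2\langle c,Jc\rangle\leq0$. \qed

\section{Proof of Theorem \ref{thm-deep}}\label{app-deep}

By compactness, the incoming clusters have gaps bounded away from zero on $\cK$, and the norms of their points are bounded above and away from zero. Let $K_1$ bound $N_jK_0$ for all these clusters, with $K_0$ as in Theorem \ref{thm-rate}. Put
\[
 \Lambda=1+2\max_{\theta\in\cK}\ \max_{j,i,\ell}\big|x_{j,i}^{[\ell-1]}+\beta^{(\ell)}\big| .
\]

Let $g\in D(\theta)$. Write its component in layer $\ell$ as $g_\ell=\sum_jg_{\ell j}$, where $g_{\ell j}$ is the contribution of $\cC_j$. The following three facts hold for each choice of admissible matrices, and are preserved by convex combinations.

First, $g_{\ell j}=0$ for $j<\ell$, by one-sided separation and \eqref{eq-var}.

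Second, for the same reason, $g_{\ell\ell}$ is a gradient of \eqref{eq-C} for the incoming cluster of layer $\ell$. Since no neuron is idle, \eqref{eq-rate} gives $\sqrt{2\cC_\ell}\leq K_1|g_{\ell\ell}|$.

Third, by \eqref{eq-var}, the derivative of a layer has norm at most $1$ with respect to its input, and at most $\Lambda$ with respect to its parameters. By the Cauchy--Schwarz inequality, $|g_{\ell j}|\leq\Lambda\sqrt{2\cC_j}$ for $j>\ell$.

Put $S_\ell=\sum_{j\geq\ell}\sqrt{2\cC_j}$ and $S_{L+1}=0$. These facts give $\sqrt{2\cC_\ell}\leq K_1(|g|+\Lambda S_{\ell+1})$, that is,
\[
 S_\ell\leq(1+K_1\Lambda)S_{\ell+1}+K_1|g| .
\]
Downward induction and $\Lambda\geq1$ yield
\[
 \sqrt{2\cC}\leq S_1\leq\frac{(1+K_1\Lambda)^L-1}{\Lambda}\,|g|\leq(1+K_1\Lambda)^L|g| .
\]
This is \eqref{eq-deep} with $K=\frac12(1+K_1\Lambda)^{2L}$. The other assertions follow from Lemma \ref{lm-orbit} with $E=0$. \qed

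\end{document}
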